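# AN INDIRECT SUFFICIENCY PROOF FOR PROBLEMS WITH BOUNDED STATE VARIABLES WITHOUT THE STRICT WEIERSTRASS CONDITION

Claude

*Autonomous unpublished manuscript*

Sufficient conditions for a strong relative minimum are obtained for problems with constraints $\psi^\alpha(t,x)\le0$ in which the Hamiltonian may have several minimizing controls, on an arbitrary set of times. The reference control is piecewise continuous, and the strengthened Legendre condition and a growth condition for large controls are retained. The second variation is extended to variations with jumps, where the state constraints contribute two further terms. Its positivity gives quadratic growth, with the control measured in $L^1$.

Positivity is also necessary for such growth along normal extremals with independent first order constraints, finitely many junctions and strict complementarity. For this converse, a junction at which the minimizing control is not unique must involve a single constraint and satisfy a regularity condition, which is automatic in the piecewise analytic case.

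**1. Introduction.** We study arcs
$$a:\quad x(t),\quad u(t),\quad b,\qquad 0\le t\le T,$$
with state $x\in\mathbb R^N$, control $u\in\mathbb R^K$ and a finite dimensional parameter $b$. The elements $(t,x(t),u(t))$ belong to an open set $R$, and $b$ to an open set $B$. An arc is *admissible* if $x$ is absolutely continuous, $u$ and the integrands below are integrable, and

$$\dot x=f(t,x,u)\ \text{ a.e.},\qquad x(0)=X^0(b),\qquad x(T)=X^1(b),\tag{1-1}$$
$$\psi^\alpha(t,x(t))\le0\ \text{ on }[0,T],\qquad \alpha=1,\dots,m,\tag{1-2}$$
$$I_\gamma(a)\le0\quad(1\le\gamma\le r'),\qquad I_\gamma(a)=0\quad(r'<\gamma\le r),\tag{1-3}$$
where
$$I_\gamma(a)=g_\gamma(b)+\int_0^TL_\gamma(t,x,u)\,dt,\qquad\gamma=0,\dots,r.\tag{1-4}$$
The functional to be minimized is $I_0$.

Russak [14] proved a sufficiency theorem for this problem by the indirect method of Hestenes [7] and Pennisi [13]. Bonnans and Hermant [3] characterized quadratic growth for weak minima under state constraints. Bonnans, Dupuis and Pfeiffer [2], whose work is the closest to ours, did so for strong minima with bounded controls. Both [14] and [2] require the Hamiltonian to have a uniformly strict minimum at the reference control. The necessary condition of Weierstrass allows other minimizers, which we call *ties*.

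Without pure state constraints, the ties at the corners of a broken extremal are treated by Osmolovskii [12] and by Agrachev and Motta [1], and Lou [10] gives a sufficient condition allowing ties when the right end is free. Necessary conditions involving ties are due to Warga [15], to Mardanov, Melikov and Melik [11] and, with state constraints, to Ioffe [8]. We know of no second order sufficiency theorem for strong minima which admits both general ties and state constraints.

Theorem 3.1 is such a theorem, and it contains the theorem of [14]. It assumes the Legendre and growth conditions of §2, but no rank condition and nothing about the contact sets. Ties interact with the state constraints in two ways.

- They allow short excursions from a boundary arc, whose cost depends on the density of the multiplier.
- Near a junction a tie may be usable only after the arc has moved far enough from the boundary, and this delay has a second order cost. Unlike Kawasaki's envelope term [9], this cost can be present when the multiplier of the constraint is zero.

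Theorem 3.2 shows that the two resulting terms are exact under the further assumptions (v)–(viii). Each decides one of the examples in §10.

The stretching of time used below is the graph completion device of impulsive control [4]. Measures serve as directions for $L^1$ growth in [5]. We do not treat mixed constraints, or the touch point terms for constraints of higher order found in [2] and [3].

**2. Assumptions.** All functions in (1) are of class $C^2$. We fix an admissible arc $a_0$: $x_0,u_0,b_0$ and assume:

(i) $u_0$ is piecewise continuous, and the points $(t,x_0(t),u_0(t\pm))$ lie in $R$.

We take $u_0$ continuous from the right. For a function $F(t,x,u)$ we write $F(t)$ for its value along $a_0$, and
$$[F](t,u)=F(t,x_0(t),u)-F(t).$$
Derivatives without arguments are taken along $a_0$, and $\Delta$ denotes an increment from $a_0$. A repeated index $\alpha$ is summed. We put $z_+=\max(z,0)$, $0\cdot\infty=0$, and
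$$\phi^\alpha=\psi^\alpha_t+\psi^\alpha_xf,\qquad S^\alpha=\{t:\psi^\alpha(t)=0\}.$$

A *multiplier* $\lambda$ consists of numbers $\lambda_0,\dots,\lambda_r$, finite nonnegative measures $\mu_\alpha$ on $S^\alpha$, and a vector $p^0$. We require $\lambda_\gamma\ge0$ for $\gamma\le r'$ and $\lambda_\gamma I_\gamma(a_0)=0$ for each $\gamma\ge1$. With
$$H(t,x,u)=\sum_\gamma\lambda_\gamma L_\gamma+p(t)\cdot f,\qquad p(t)=p^0-\int_0^tH_x\,dt-\int_{[0,t]}\psi_x^\alpha\,d\mu_\alpha,\tag{2}$$
$$\mathcal G(b)=\sum_\gamma\lambda_\gamma g_\gamma(b)+p^0\cdot X^0(b)-p(T)\cdot X^1(b),$$
we also require $\mathcal G_b(b_0)=0$. The *excess* is $E=[H]$.

Let $\Lambda$ be a nonempty set of multipliers, each satisfying the following for $0<t<T$.

(ii) $E(t,u)\ge0$ whenever $(t,x_0(t),u)\in R$. In particular $H_u(t)=0$.

(iii) $H_{uu}(t)$ is positive definite, uniformly in $t$.

(iv) There are a compact set $R_1\subset R$ and a constant $c>0$ such that
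$$H(t,x,u)-H(t)\ge c\Big(1+|u|+|f(t,x,u)|+\sum_\gamma|L_\gamma(t,x,u)|\Big)\tag{3}$$
whenever $(t,x,u)\in R\setminus R_1$, $|x-x_0(t)|<c$ and all $\psi^\alpha(t,x)\le0$.

A *side* is a symbol $t+$ with $t<T$, or $t-$ with $t>0$. A *tie* at the side $t\pm$ is a control $u\ne u_0(t\pm)$ with $E(t\pm,u)=0$. An index $\alpha$ *leaves* at $t\pm$ if $t\in S^\alpha$ but $S^\alpha$ contains no interval adjoining $t$ on that side. For such an index, and $t'$ on that side, put
$$\chi^\alpha(t')=\sup\{|\psi^\alpha(t'')|/|t''-t| : t''\text{ strictly between }t\text{ and }t'\}\in(0,\infty).$$
Let $\dot\mu_\alpha$ be the lower symmetric derivative of $\mu_\alpha$. To each side we attach the following quantities in $[0,\infty]$:
$$\kappa_\alpha=\liminf\dot\mu_\alpha(t'),\qquad D(u)=\liminf\frac{E(t',u')}{|t'-t|},\qquad D^\alpha(u)=\liminf\frac{E(t',u')}{|t'-t|\,\chi^\alpha(t')}.\tag{4}$$
Here $t'\to t\pm$ and $u'\to u$, and $D^\alpha$ is defined only for leaving indices.

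The remaining assumptions are used only for the converse. In them $\Lambda$ consists of one multiplier, with $\lambda_0=1$.

(v) At each side $t\pm$, the vectors $\phi_u^\alpha(t\pm)$ with $t\in S^\alpha$ are linearly independent.

(vi) Let $e=(c^\alpha,e^*,e_\gamma)$ be arbitrary, where $e^*\in\mathbb R^N$ and $\gamma\ge1$ runs over the indices with $I_\gamma(a_0)=0$. Then there are a vector $\beta_e$, a bounded $v_e$, and a solution of $\dot\xi_e=f_x\xi_e+f_uv_e$, $\xi_e(0)=X_b^0\beta_e$, such that
$$\psi_x^\alpha\xi_e=c^\alpha\text{ near }S^\alpha,\qquad\xi_e(T)-X_b^1\beta_e=e^*,\qquad g_{\gamma b}\beta_e+\int_0^T(L_{\gamma x}\xi_e+L_{\gamma u}v_e)\,dt=e_\gamma .$$

(vii) There are times $0=t_0<\dots<t_n=T$, including the discontinuities of $u_0$, such that on each *piece* $(t_{i-1},t_i)$ each index is of one of two kinds. Either $\psi^\alpha<0$ on the piece, or $\psi^\alpha\equiv0$ and $\mu_\alpha$ has there a density which is positive a.e. and continuous up to the ends. In the second case $\alpha$ is a *boundary index* of the piece.

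(viii) Suppose that $\alpha$ leaves at a side $t_i\pm$ at which there is a tie. Then $\alpha$ is the only index with $t_i\in S^\alpha$, and $|\psi^\alpha(t')|\sim c_0|t'-t_i|^q$ on that side for some $c_0>0$, $q\ge1$. Moreover, for each tie $u$, the lower limit $D^\alpha(u)$ is a limit along some choice $u'=u'(t')\to u$.

**3. Admissible variations and statement of the results.** A *variation* $\eta=(\beta,v,\sigma,\nu)$ consists of a vector $\beta$, a function $v\in L^2[0,T]$, and two further objects.

The function $\sigma$ is defined on $[0,T]$, with $\sigma(0)=0$ and $\sigma(t)-t$ nondecreasing. Put $\bar s=\sigma(T)$, and let $\tau:[0,\bar s]\to[0,T]$ be the continuous nondecreasing function with $\tau(\sigma(t))=t$. Then $0\le\tau'\le1$. The *jump intervals* are the nonempty ones among
$$\Sigma(t-)=(\sigma(t-),\sigma(t)),\qquad\Sigma(t+)=(\sigma(t),\sigma(t+)).$$
We put $t_s=t\pm$ for $s\in\Sigma(t\pm)$, and $t_s=\tau(s)$ otherwise.

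The nonnegative measure $\nu$ on $[0,\bar s]\times\mathbb R^K$ has first marginal $(1-\tau')\,ds$. For $\nu$-almost all $(s,u)$ we require that $u\neq u_0(t_s)$ and that $(\tau(s),x_0(\tau(s)),u)$ lie in one compact subset of $R$. In integrals with respect to $\nu$, functions of $t$ are evaluated at $t_s$. The measure $\nu$ records which controls far from $u_0$ are used, for how long, and in what order.

The state $\xi$ of the variation, with $\bar\xi=\xi\circ\sigma$, is the solution of
$$\xi(s)=X_b^0\beta+\int_0^{\tau(s)}(f_x\bar\xi+f_uv)\,dt+\int_{[0,s]\times\mathbb R^K}[f]\,d\nu .\tag{5}$$
We set
$$z^\alpha(s)=\psi_x^\alpha(\tau(s))\,\xi(s),\qquad I_\gamma'(\eta)=g_{\gamma b}\beta+\int_0^T(L_{\gamma x}\bar\xi+L_{\gamma u}v)\,dt+\int[L_\gamma]\,d\nu .$$
The variation is *null* if $\beta$, $v$ and $\nu$ vanish. It is *admissible* if the following hold.

(6-1) $\xi(\bar s)=X_b^1\beta$.

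(6-2) $I'_\gamma(\eta)\le0$ if $\gamma=0$ or $I_\gamma(a_0)=0$. Equality holds if $\gamma>r'$, and also if $\gamma\ge1$ and $\lambda_\gamma\ne0$ for some $\lambda\in\Lambda$.

(6-3) $z^\alpha(\sigma(t))\le0$ for $t\in S^\alpha$. Also $z^\alpha\le0$ on $\Sigma(t\pm)$ if $S^\alpha$ contains an interval adjoining $t$ on that side.

(6-4) For each $\lambda\in\Lambda$, $z^\alpha\circ\sigma=0$ $\mu_\alpha$-a.e. and $E=0$ $\nu$-a.e.

The *second variation* is $J_2(\lambda,\eta)=Q+2\Omega$, where
$$Q=\mathcal G_{bb}\beta^2+\int\psi^\alpha_{xx}\bar\xi^2\,d\mu_\alpha+\int_0^T(H_{xx}\bar\xi^2+2H_{xu}\bar\xi v+H_{uu}v^2)\,dt+2\int[H_x]\,\xi(s)\,d\nu,\tag{7}$$
$$\Omega=\sum_{t\pm}\int_{\Sigma(t\pm)\times\mathbb R^K}\big(\kappa_\alpha|z^\alpha(s)|+\Theta(s,u)\big)\,d\nu\ \in[0,\infty],\tag{8}$$
$$\Theta(s,u)=\sup_{s'}\Big\{D(u)|s-s'|+\max_\alpha D^\alpha(u)\,z^\alpha_+(s')\Big\}.\tag{9}$$
In (9), $s'$ runs strictly between $\sigma(t)$ and $s$. The maximum, in which $\alpha$ is not summed, is over the indices leaving at $t\pm$ and is zero if there are none. The terms containing $\kappa_\alpha$ and $D^\alpha$ are the two described in §1.

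Finally put
$$d(a)=|\Delta b|+\|\Delta x\|_\infty+\min(1,\|\Delta u\|_1).$$

THEOREM 3.1. *Assume* (i)–(iv). *Suppose that for every non-null admissible variation $\eta$ there is a $\lambda\in\Lambda$ with $J_2(\lambda,\eta)>0$. Then there is a $c>0$ such that*
$$I_0(a)-I_0(a_0)\ge c\,d(a)^2\tag{10}$$
*for all admissible arcs with $|\Delta b|+\|\Delta x\|_\infty$ sufficiently small.*

THEOREM 3.2. *Assume* (i)–(viii). *If $a_0$ is a strong relative minimum, then $J_2\ge0$ for every admissible variation. The conclusion of Theorem 3.1 holds if and only if $J_2>0$ for every non-null admissible variation.*

COROLLARY 3.1. *Let $m=1$ and assume* (i)–(vii). *Suppose that $f$, $L_\gamma$, $\psi^1$ are real analytic, and that $u_0$ and the density of $\mu_1$ extend analytically to the closure of each piece. Then the conclusions of Theorem 3.2 hold, whatever the set of ties.*

We do not claim necessity outside (v)–(viii). In particular we do not claim it when several constraints are active at a junction with a tie.

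**4. Sequences of arcs violating the growth condition.** Suppose that the conclusion of Theorem 3.1 is false. Then there are admissible arcs $a_k$ with
$$\omega_k:=|\Delta b_k|+\|\Delta x_k\|_\infty\to0,\qquad\Delta I_0(a_k)<d(a_k)^2/k .\tag{11}$$
Put $\mathcal R(t,x,u)=H(t,x,u)-H(t)-H_x(t)\Delta x$.

LEMMA 4.1. *For every multiplier and every admissible arc,*
$$\lambda_0\Delta I_0=\Delta\mathcal G+\int_0^T\mathcal R\,dt+\int(\Delta\psi^\alpha-\psi_x^\alpha\Delta x)\,d\mu_\alpha+\int|\psi^\alpha(t,x)|\,d\mu_\alpha+\sum_{\gamma\ge1}|\lambda_\gamma I_\gamma(a)|.\tag{12}$$

*Proof.* We have $\sum\lambda_\gamma\Delta L_\gamma=\Delta H-p\cdot\Delta\dot x$. By (2),
$$\int_0^Tp\cdot\Delta\dot x\,dt=p(T)\cdot\Delta x(T)-p^0\cdot\Delta x(0)+\int_0^TH_x\Delta x\,dt+\int\psi_x^\alpha\Delta x\,d\mu_\alpha .$$
It remains to note that $\Delta\psi^\alpha=-|\psi^\alpha(t,x)|$ on $S^\alpha$, and that $\lambda_\gamma\Delta I_\gamma=-|\lambda_\gamma I_\gamma(a)|$ for $\gamma\ge1$. ∎

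Fix $\lambda^*\in\Lambda$. By (i)–(iii) there is a $\delta_0>0$ such that the closure of the tube $|\Delta x|,|\Delta u|\le\delta_0$ lies in $R$, and the excess of $\lambda^*$ is at least $c|\Delta u|^2$ for $|\Delta u|\le\delta_0$. Enlarge the set $R_1$ of $\lambda^*$ so that it contains this tube. Divide $[0,T]$ into
$$N_k=\{|\Delta u_k|\le\delta_0\},\qquad F_k=\{|\Delta u_k|>\delta_0,\ (t,x_k,u_k)\in R_1\},$$
and the remainder $W_k$. With arguments along $a_k$, put
$$w_k=\int_{W_k}\Big(1+|u_k|+|f|+\sum_\gamma|L_\gamma|\Big)dt,\qquad\varepsilon_k=|\Delta b_k|+\|\Delta u_k\|_{L^2(N_k)}+|F_k|+w_k .\tag{13}$$
Constants $C$ may depend on $\lambda$, but not on $k$, which is taken large.

LEMMA 4.2. *We have $\omega_k+d(a_k)\le C\varepsilon_k$ and $0<\varepsilon_k\le C$. For each $\lambda\in\Lambda$,*
$$\int_{N_k}|\Delta u_k|^2dt+w_k+\int_{F_k}E(t,u_k)\,dt+\int|\psi^\alpha(t,x_k)|\,d\mu_\alpha+\sum_{\gamma\ge1}|\lambda_\gamma I_\gamma(a_k)|\le C\varepsilon_k\Big(\omega_k+\frac{d(a_k)}k\Big).\tag{14}$$
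*In particular the left side is $o(\varepsilon_k)$.*

*Proof.* The quantity $|\Delta\dot x_k|$ is at most $C(|\Delta x_k|+|\Delta u_k|)$ on $N_k$, $C$ on $F_k$, and $C+|f|$ on $W_k$. Gronwall's inequality gives $\omega_k\le C\varepsilon_k$, and clearly $\|\Delta u_k\|_1\le C\varepsilon_k$. Since (11) excludes $a_k=a_0$, we have $\varepsilon_k>0$.

On $N_k\cup F_k$, Taylor's theorem in $x$ gives, uniformly,
$$\mathcal R=E(t,u_k)+[H_x](t,u_k)\Delta x_k+\tfrac12H_{xx}(t,x_0,u_k)\Delta x_k^2+o(\omega_k^2).\tag{15}$$
The integral of the terms after the first is $O(\omega_k\varepsilon_k)$. So are the first and third terms on the right of (12).

For any $\lambda\in\Lambda$ we also have
$$\mathcal R\ge-C\omega_k\quad\text{on }W_k.\tag{16}$$
Outside the compact set belonging to $\lambda$ this follows from (3). Inside it, it follows from (ii) and the Lipschitz continuity of $H$ in $x$. For $\lambda^*$, (3) gives the better bound $\int_{W_k}\mathcal R\,dt\ge(c-C\omega_k)w_k$.

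Now use (11) and (12). The multiplier $\lambda^*$ yields the bound for the first two terms of (14), and $\lambda$ yields it for the others. Since $d(a_k)$ is bounded, $w_k=o(\varepsilon_k)$. The other summands of $\varepsilon_k$ are bounded, so $\varepsilon_k$ is bounded. ∎

**5. Existence and admissibility of the limit variation.** Define
$$\beta_k=\Delta b_k/\varepsilon_k,\qquad v_k=1_{N_k}\Delta u_k/\varepsilon_k,\qquad\sigma_k(t)=t+|F_k\cap[0,t]|/\varepsilon_k .$$
Let $\tau_k$ be the inverse of $\sigma_k$, extended by the value $T$ to $[0,T+1]$. Put $\bar\xi_k=\Delta x_k/\varepsilon_k$ and $\xi_k=\bar\xi_k\circ\tau_k$. Let $\nu_k$ be the image of $\varepsilon_k^{-1}1_{F_k}dt$ under $t\mapsto(\sigma_k(t),u_k(t))$. Its first marginal is $(1-\tau_k')\,ds$ on $[0,\sigma_k(T)]$.

By the theorems of Helly and Ascoli and by weak compactness, we may pass to a subsequence along which $\beta_k\to\beta$, $v_k\to v$ weakly in $L^2$, $\sigma_k\to\sigma$ at every point, $\tau_k\to\tau$ uniformly, and $\nu_k\to\nu$ weakly. By (14) we may also suppose that $1_{N_k}\Delta u_k\to0$ a.e. Then $\tau\circ\sigma$ is the identity, and $\nu$ has first marginal $(1-\tau')\,ds$ on $[0,\bar s]$.

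LEMMA 5.1. *Let $g(t,u)$ be bounded and continuous in $u$, with one-sided limits in $t$ uniformly in $u$. If continuous functions $y_k$ tend uniformly to $y$, then uniformly in $s_1$,*
$$\int_{s\le s_1}g(\tau_k(s),u)\,y_k(s)\,d\nu_k\to\int_{s\le s_1}g(t_s,u)\,y(s)\,d\nu .$$

*Proof.* The controls involved lie in a closed ball $U$. If $s\in\Sigma(t\pm)$, then $\tau_k(s)\to t$ from the side $\pm$, because $\sigma_k(t)\to\sigma(t)$. For all but countably many other $s\le\bar s$, the time $\tau(s)$ is a point of continuity of $g$. Hence $g(\tau_k(s),\cdot)\to g(t_s,\cdot)$ in $L^1(0,\bar s;C(U))$.

All first marginals are at most $ds$. We may therefore replace $1_{s\le s_1}g(t_s,\cdot)$ by a continuous function close to it in this norm, and use weak convergence. The convergence is uniform because the integrals are uniformly Lipschitz in $s_1$. ∎

The lemma applies to functions defined only on $R$, after multiplication by a cutoff equal to 1 near $R_1$.

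LEMMA 5.2. *The limit $\eta_0=(\beta,v,\sigma,\nu)$ is an admissible variation. Along a subsequence, $\xi_k$ tends uniformly to its state $\xi$, and $\bar\xi_k\to\bar\xi$ boundedly at every point.*

*Proof.* We have $(\tau(s),x_0(\tau(s)),u)\in R_1$ on the support of $\nu$. Lemma 5.1 with $g=(\delta_0-|u-u_0(t)|)_+$ shows that $|u-u_0(t_s)|\ge\delta_0$ $\nu$-a.e. So $\eta_0$ is a variation.

The difference
$$\Delta\dot x_k-f_x\Delta x_k-1_{N_k}f_u\Delta u_k-1_{F_k}[f](t,u_k)$$
is $O(\omega_k^2+|\Delta u_k|^2)$ on $N_k$, $O(\omega_k)$ on $F_k$, and $O(1+|f|)$ on $W_k$. By Lemma 4.2 its $L^1$ norm is $o(\varepsilon_k)$. Thus $\xi_k$ satisfies (5), written with the data of index $k$, up to a uniform error $o(1)$. The right sides are bounded and equicontinuous. So a subsequence of $\xi_k$ converges uniformly, $\bar\xi_k=\xi_k\circ\sigma_k$ converges at every point, and Lemma 5.1 gives (5).

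The same computation gives $\Delta I_\gamma(a_k)/\varepsilon_k\to I'_\gamma(\eta_0)$. Together with (1), (11) and (14), this proves (6-1) and (6-2). Next, uniformly in $s$,
$$0\ge\psi^\alpha(\tau_k(s),x_k(\tau_k(s)))=\psi^\alpha(\tau_k(s))+\varepsilon_k\big(z^\alpha(s)+o(1)\big),\tag{17}$$
where $\xi$ and $z^\alpha$ are continued as constants beyond $\bar s$. Taking $s=\sigma_k(t)$, or $s\in\Sigma(t\pm)$, gives (6-3). Finally divide (14) by $\varepsilon_k$. In the limit $\int E\,d\nu=0$ and $\int|z^\alpha\circ\sigma|\,d\mu_\alpha=0$, which is (6-4). ∎

**6. Lower bounds for the second order terms.** In this section $\lambda$ is any member of $\Lambda$, and $Q$, $\Omega$ are evaluated at $\eta_0$.

LEMMA 6.1. *Along the arcs $a_k$,*
$$\liminf\varepsilon_k^{-2}\Big\{\Delta\mathcal G+\int(\Delta\psi^\alpha-\psi^\alpha_x\Delta x_k)\,d\mu_\alpha+\int_0^T\mathcal R\,dt-\int_{F_k}E(t,u_k)\,dt\Big\}\ge\tfrac12Q .$$

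*Proof.* By Taylor's theorem and dominated convergence, the first two terms give one half of the first two terms of (7). By (16), the contribution of $W_k$ is at least $-C\omega_kw_k/\varepsilon_k^2$, which tends to zero. On $N_k\cup F_k$ we use (15).

We have $\int_{F_k\cup W_k}|\bar\xi_k|^2dt\le C\omega_k\to0$. Hence the term in $H_{xx}$ tends to $\frac12\int H_{xx}\bar\xi^2dt$.

The mixed term on $F_k$ tends to $\int[H_x]\xi\,d\nu$ by Lemma 5.1. On $N_k$ it equals $\int M_k\bar\xi_kv_k\,dt$ with $M_k\to H_{xu}$ boundedly a.e., and so it tends to $\int H_{xu}\bar\xi v\,dt$.

Finally $\varepsilon_k^{-2}1_{N_k}E=\frac12M_k'v_k^2\ge0$, with $M_k'\to H_{uu}$ a.e. On a set $Y$ where this convergence is uniform, weak lower semicontinuity gives $\liminf\int_YM'_kv_k^2\,dt\ge\int_YH_{uu}v^2\,dt$. By Egorov's theorem such sets exhaust $[0,T]$. ∎

LEMMA 6.2. *We have*
$$\liminf\varepsilon_k^{-2}\Big\{\int_{F_k}E(t,u_k)\,dt+\int|\psi^\alpha(t,x_k)|\,d\mu_\alpha\Big\}\ge\Omega .$$

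*Proof.* The expression under the lower limit is at least $\int G_k\,d\nu_k$, where
$$G_k(s,u)=\varepsilon_k^{-1}\big\{E(t',u)+\dot\mu_\alpha(t')\,|\psi^\alpha(t',x_k(t'))|\big\},\qquad t'=\tau_k(s).$$
We put $G_k=\infty$ where this is undefined or $t'\in\{0,T\}$. Let $G(s,u)\ge0$ be the lower limit of $G_k(s'',u'')$ as $k\to\infty$ and $(s'',u'')\to(s,u)$. The continuous functions
$$G^{(j)}(y)=\inf_{k\ge j,\ y'}\{\min(G_k(y'),j)+j|y-y'|\}$$
increase to $G$, and $G^{(j)}\le G_k$ for $k\ge j$. Hence $\liminf\int G_k\,d\nu_k\ge\int G\,d\nu$. It suffices to show that $G$ is at least the integrand in (8).

Let $s\in\Sigma(t+)$, the other side being symmetric. Let $(s_k,u_k')\to(s,u)$, and put $\rho_k=\tau_k(s_k)-t$. Then $\rho_k$ is eventually positive and tends to zero. If $\kappa_\alpha>0$, then $S^\alpha$ contains an interval adjoining $t$ on the right. So (17) shows that the second part of $G_k$ has lower limit at least $\kappa_\alpha|z^\alpha(s)|$.

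For the first part take $s'\in(\sigma(t),s)$ and put $\rho_k'=\tau_k(s')-t$. Eventually $0<\rho_k'<\rho_k$. With $E_k=E(t+\rho_k,u_k')$, write
$$\frac{E_k}{\varepsilon_k}=\frac{E_k}{\rho_k}\cdot\frac{\rho_k-\rho_k'}{\varepsilon_k}+\frac{E_k}{\rho_k}\cdot\frac{\rho_k'}{\varepsilon_k}.\tag{18}$$
By the definition of $\sigma_k$,
$$(\rho_k-\rho_k')/\varepsilon_k\ge(s_k-s')-(\rho_k-\rho_k')\to s-s'.$$
So the first term of (18) has lower limit at least $D(u)(s-s')$. If $\alpha$ leaves at $t+$, then (17) gives
$$\chi^\alpha(t+\rho_k)\,\rho_k'\ge|\psi^\alpha(t+\rho_k')|\ge\varepsilon_k\big(z^\alpha(s')+o(1)\big).$$
So for each such $\alpha$ the second term has lower limit at least $D^\alpha(u)z_+^\alpha(s')$. Taking the supremum over $\alpha$ and $s'$ gives $\Theta(s,u)$. ∎

**7. Proof of Theorem 3.1.** Divide (12) by $\varepsilon_k^2$ and apply Lemmas 6.1 and 6.2. Since $\Delta I_0(a_k)\le C\varepsilon_k^2/k$, we get $J_2(\lambda,\eta_0)\le0$ for every $\lambda\in\Lambda$. By Lemma 5.2 and the hypothesis, $\eta_0$ is null.

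It follows that $\beta_k$, $|F_k|/\varepsilon_k$ and $\omega_k/\varepsilon_k$ tend to zero, as does $w_k/\varepsilon_k$. By (13), $\|v_k\|_2\to1$. But (14) gives $\|v_k\|_2^2\le C(\omega_k/\varepsilon_k+1/k)\to0$. This contradiction proves the theorem. ∎

If (iv) is omitted, the same proof gives (10) among arcs whose elements lie in a prescribed compact subset of $R$, since $W_k$ may then be taken empty.

We now check that Theorem 3.1 of [14] is included. In this paragraph and the next, formula numbers and the symbols $z,\mu_\alpha,K^\alpha,E_G$ are those of [14]. Apply its inequality (11) along $a_0$ to the control $u_0+\epsilon w$, where $\phi_u^\alpha w=-1$ for all $\alpha$. The left side is $O(\epsilon^2)$, while the right side is of order $\epsilon$ unless all $\dot\mu_\alpha(t)$ vanish. So the hypothesis, as printed, forces the functions $\mu_\alpha$ to be constant.

Take $\lambda_0=1$ and $p=\mu_\alpha\psi_x^\alpha-z$ on $(0,T)$, and give the $\alpha$th measure the masses $K^\alpha-\mu_\alpha$ at $0$ and $\mu_\alpha$ at $T$. Since $\psi_x$ has rank $m$, (11) and (12) extend by continuity from strictly feasible states to all feasible states near the arc. By (10) and (16),
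$$H(t,x,u)-H(t)=E_G(t,x,u_0,u)+O\big(|\Delta x|(1+|u|)\big).$$
Thus (11), (12) and (16) give our (ii)–(iv), with $R_1$ a tube about $a_0$ and with $L_0$ estimated through $H$. They also exclude ties. Hence $\nu=0$, and our admissible variations are admissible in the sense of [14]. The two second variations agree after integrating the derivative of $\mu_\alpha\psi^\alpha_{xx}\xi^2$.

**8. Placing a variation in time.** We now assume (i)–(viii) and fix an admissible variation $\eta$ with $\Omega<\infty$.

On the closure of each piece, with one-sided values at the ends, $x_0$ and $p$ are of class $C^1$. So is $u_0$, by $H_u=0$, (iii) and the implicit function theorem. Hence $E$ and $[\phi]$ are of class $C^1$ there. Since $E\ge0$, we have $D(u)=|E_t(t\pm,u)|$ at a tie, and this vanishes if $t$ lies inside a piece.

We may suppose that $\phi_u$ has rank $m$ at every side. Indeed, by (v) there are smooth functions $n_\alpha(t)$, vanishing near $S^\alpha$, such that the vectors $\phi_u^\alpha(t\pm)$ with $n_\alpha(t)=0$ are independent. Adjoin states $y^\alpha$ which start at $0$, are free at $T$, and have their derivatives as new controls. Add $\int|\dot y|^2dt$ to $I_0$, and add to each $\psi^\alpha$ the product of $n_\alpha$ and $y^\alpha$. Admissible arcs near $a_0$ project to admissible arcs of the old problem. The assumptions used below and the value $J_2(\eta)$ are unchanged, and the rank is now $m$. Let $P(t)$ be a piecewise continuous right inverse of $\phi_u(t)$.

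Write $z=(z^\alpha)$. From (5),
$$z(s)=z(0)+\int_0^{\tau(s)}h\,dt+\int_{[0,s]\times\mathbb R^K}[\phi]\,d\nu,\qquad h=\phi_x\bar\xi+\phi_uv .\tag{19}$$
If $\alpha$ is a boundary index of a piece, then $z^\alpha\circ\sigma=0$ a.e. on the piece. Therefore $z^\alpha$ vanishes at every one-sided limit of $\sigma$ taken within the piece, and $z^\alpha\tau'=0$ a.e. over the piece.

We first simplify $\eta$. Let $\delta$ be small, with $\sigma$ continuous at the points $t_i\pm\delta$, and call the intervals $[t_{i-1}+\delta,t_i-\delta]$ *cores*. Choose an open set $A=A_\delta$ which contains no $t_i$, but contains every other time that lies outside the cores or satisfies $|v(t)|>1/\delta$. By outer regularity of the image of $ds$ under $\tau$, we can arrange that $|\tau^{-1}(A)|\to0$ as $\delta\to0$. Let $\tilde\nu$ be the restriction of $\nu$ to $\tau(s)\notin A$.

LEMMA 8.1. *There is a bounded $\tilde v$ such that the functions $\tilde\xi,\tilde z,\tilde h$ given by (5) and (19) for $\tilde\eta=(\beta,\tilde v,\sigma,\tilde\nu)$ have the following properties.*

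(a) *$\tilde h=0$ outside the cores, and $\tilde z=z$ on each $\tau^{-1}(t_i)$.*

(b) *Over each piece, $\tilde z^\alpha=z^\alpha1_{\tau\notin A}$ for its boundary indices.*

(c) *As $\delta\to0$, $\tilde v\to v$ in $L^2$ and $\tilde\xi\to\xi$ uniformly.*

*Proof.* Put $\tilde h=0$ outside the cores and $\tilde h=h1_{A^c}+k_i$ on the $i$th core. Define $\tilde z$ by (19), with $\tilde z(0)=z(0)$, and choose the constant vectors $k_i$ so that $\tilde z(\sigma(t_i))=z(\sigma(t_i))$. This gives (a).

The product of $k_i$ and the length of the core is the integral of $z'$ over $\tau^{-1}(A\cap(t_{i-1},t_i))$. So $k_i\to0$, and $\tilde h\to h$ in $L^2$. For a boundary index, $z^\alpha$ vanishes at both ends of the preimage of each component of $A$ in the piece. Hence $k_i^\alpha=0$, and (b) follows.

Now solve (5) with the measure $\tilde\nu$ and the feedback
$$\tilde v=v1_{A^c}+P\big(\tilde h-\phi_x\,\tilde\xi\circ\sigma-\phi_uv1_{A^c}\big).$$
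The solution produces the prescribed $\tilde h$ and $\tilde z$. Gronwall's inequality gives (c). ∎

The next lemma assigns actual times to the controls recorded by $\tilde\nu$.

LEMMA 8.2. *Fix $\delta$ and $\theta\in(0,1)$. For small $\varepsilon>0$ there are a set $\Sigma_\varepsilon\subset[0,\bar s]$, a strictly increasing map $T_\varepsilon:\Sigma_\varepsilon\to[0,T]$, a Borel map $U_\varepsilon(s,u)$ and a Lipschitz function $\zeta_\varepsilon:[0,T]\to\mathbb R^m$ with the following properties as $\varepsilon\to0$.*

(a) *The $\tilde\nu$-mass outside $\Sigma_\varepsilon$ tends to zero. The differences $T_\varepsilon-\tau$ and $U_\varepsilon-u$ tend uniformly to zero, and $T_\varepsilon$ sends points of $[\sigma(t_{i-1}),\sigma(t_i)]$ into $[t_{i-1},t_i]$. The image of $\varepsilon\tilde\nu|_{\Sigma_\varepsilon}$ under $(T_\varepsilon,U_\varepsilon)$ has the form $\pi_t(du)\,dt$, with total masses $|\pi_t|\le\theta$.*

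(b) *$\zeta_\varepsilon(t_i)=z(\sigma(t_i))$, and*
$$\dot\zeta_\varepsilon=h_\varepsilon+\varepsilon^{-1}\int[\phi](t,u)\,\pi_t(du),\tag{20}$$
*where the functions $h_\varepsilon$ are uniformly bounded and tend to $\tilde h$ in $L^2$.*

(c) *$\psi^\alpha(t)+\varepsilon\zeta_\varepsilon^\alpha(t)\le0$ for all $t$ and $\alpha$.*

(d) $\displaystyle\limsup\Big\{\varepsilon^{-2}\iint E\,\pi_t(du)\,dt-\varepsilon^{-1}\int\zeta^\alpha_\varepsilon\,d\mu_\alpha\Big\}\le\Omega(\eta)/\theta .$

*Proof.* We treat the cores and the remaining segments separately. In every case $T_\varepsilon$ will have slope at least $\varepsilon/\theta$, which gives $|\pi_t|\le\theta$. Note that $\int|\pi_t|\,dt=O(\varepsilon)$. Atoms of $\mu_\alpha$ at the times $t_i$ contribute nothing to (d), by (6-4).

*A core $[t',t'']$.* Put $s'=\sigma(t')$ and $s''=\sigma(t'')$. On $[s',s'']$ let
$$T_\varepsilon(s)=\tau(s)+\frac\varepsilon\theta\Big(s-s'-\frac{s''-s'}{t''-t'}\,(\tau(s)-t')\Big),\qquad U_\varepsilon=u,\qquad\zeta_\varepsilon=\tilde z\circ T_\varepsilon^{-1}.$$
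Then $T_\varepsilon'=(1-C\varepsilon)\tau'+\varepsilon/\theta$ for a constant $C$, and $T_\varepsilon$ maps $[s',s'']$ onto the core. Put $\tau_\varepsilon=\tau\circ T_\varepsilon^{-1}$. Since $\tau_\varepsilon(t)-t=O(\varepsilon)$, (20) holds with
$$h_\varepsilon=(\tilde h\circ\tau_\varepsilon)\,\dot\tau_\varepsilon+O(|\pi_t|).$$
We have $\dot\tau_\varepsilon\le(1-C\varepsilon)^{-1}$ and $\int\dot\tau_\varepsilon\,dt=t''-t'$, so $\dot\tau_\varepsilon\to1$ in $L^1$. The isometries $g\mapsto(g\circ\tau_\varepsilon)\dot\tau_\varepsilon$ of $L^1$ therefore tend to the identity on continuous functions, and hence on all of $L^1$. As $\tilde h$ is bounded, (b) follows.

Property (c) holds because $\tilde z^\alpha\le0$ for a boundary index, while the other $\psi^\alpha$ are negative on the core. The first term of (d) is $\varepsilon^{-1}\int E(T_\varepsilon(s),u)\,d\tilde\nu$, and it tends to zero since $E=E_t=0$ at the ties. Since $\tilde z^\alpha\tau'=0$ for boundary indices, the second term is
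$$\theta^{-1}\int\dot\mu_\alpha(T_\varepsilon(s))\,|\tilde z^\alpha(s)|\,ds .$$
Its limit is at most $\theta^{-1}$ times the corresponding part of (8).

*A segment $[t_i,t_i+\delta]$.* The segments $[t_i-\delta,t_i]$ are treated in the same way, with time reversed. Let $l$ be the length of $\Sigma(t_i+)$, and regard $z$ as a function of $y=s-\sigma(t_i)\in[0,l]$. Over the rest of the segment $\tilde\nu$ vanishes and $\tilde z=z(l)$. So only $\Sigma(t_i+)$ has to be placed, and $\zeta_\varepsilon$ must end at $z(l)$.

*Case 1: $l=0$, or no index leaves.* Put $T_\varepsilon=t_i+\varepsilon y/\theta$ and $U_\varepsilon=u$. Let $\zeta_\varepsilon=z\circ T_\varepsilon^{-1}$ on the image, and keep it constant afterwards. Then $h_\varepsilon=O(|\pi_t|)$, and (c) follows from (6-3). Moreover $E(T_\varepsilon,u)/\varepsilon\to D(u)y/\theta=\Theta/\theta$ boundedly. For a boundary index $z^\alpha(l)=0$, so the second term of (d) is computed as on a core.

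In the remaining cases $l>0$, so there is a tie at $t_i+$. By (viii) exactly one index $\alpha$ is active at $t_i$, and it leaves. Only this index matters in (c), and the second term of (d) is absent.

*Case 2: $q=1$.* Put
$$\varrho(y)=\max_{0\le y'\le y}\{y-y'+z_+^\alpha(y')/c_0\}.$$
This function is Lipschitz, with $\varrho(0)=0$ and $\varrho'\ge1$. Since $D^\alpha=D/c_0$, we have $\Theta=D(u)\varrho(y)$. Proceed as in Case 1 with $T_\varepsilon=t_i+\varepsilon\varrho(y)/\theta$. Then $E(T_\varepsilon,u)/\varepsilon\to\Theta/\theta$ boundedly. Near $t_i$ we have $\psi^\alpha(t)\le-\theta c_0(t-t_i)$, which is at most $-\varepsilon z^\alpha(y)$ for $t\ge T_\varepsilon(y)$. This gives (c).

*Case 3: $q>1$.* Put $Z(y)=\max_{y'\le y}z^\alpha_+(y')$, and let $y_*$ be the last zero of $Z$. On $[0,y_*]$ proceed as in Case 1. This completes the construction if $y_*=l$.

Suppose that $y_*<l$, so that $z^\alpha(y_*)=0$. Beyond $y_*$ we have $\Theta\ge D^\alpha(u)Z(y)$. Since $\Omega<\infty$, it follows that $D^\alpha(u)<\infty$ $\nu$-a.e. there. As $\chi^\alpha\to0$, this forces $D(u)=0$.

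Choose $y_0\in(y_*,l)$ close to $y_*$ with $c_1:=z^\alpha(y_0)>0$, and omit $(y_*,y_0)$ from $\Sigma_\varepsilon$. Divide $[y_0,l]$ by points $y_0<y_1<\cdots$ into intervals of length less than $\omega$, and divide the control space into cubes of diameter less than $\omega$. For each product cell of positive $\nu$-measure choose a tie $\hat u$ in its cube, with $D^\alpha(\hat u)$ at most the $\nu$-mean of $D^\alpha$ over the cell. On the $j$th interval put
$$\rho_j=\big(\varepsilon Z(y_{j-1})/c_0\big)^{1/q},\qquad T_\varepsilon(y)=t_i+\rho_j+\varepsilon y/\theta .$$
By (viii) there are controls $\hat u_\varepsilon\to\hat u$ with $E(t_i+\rho_j,\hat u_\varepsilon)/\varepsilon\to D^\alpha(\hat u)Z(y_{j-1})$. Put $U_\varepsilon=\hat u_\varepsilon$ on the cell. Since $E_t(t_i+,\hat u)=0$, replacing $t_i+\rho_j$ by $T_\varepsilon(y)$ changes $E$ by $o(\varepsilon)$. The cells therefore contribute at most $\int D^\alpha Z\,d\nu+o(1)$ to (d), as required.

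After the time $t_i+\varepsilon y_*/\theta$ define $\zeta_\varepsilon$ by (20). Take $h_\varepsilon=0$ up to $t_i+\delta/2$, and afterwards take the constant which makes $\zeta_\varepsilon(t_i+\delta)=z(l)$. This constant is $O(y_0-y_*+\omega)+o(1)$. If $\omega$ is small compared with $c_1$, then on the $j$th interval
$$\zeta^\alpha_\varepsilon(T_\varepsilon(y))=z^\alpha(y)-c_1+O(\omega)+o(1)\le Z(y_{j-1})-c_1/2 .$$
Between the images of the intervals, and after the last one up to $t_i+\delta/2$, the function $\zeta_\varepsilon$ is constant. On $[t_i+\rho_j,t_i+\delta]$ we have $\psi^\alpha\le-\varepsilon(Z(y_{j-1})-o(1))$, and on $[t_i+\delta/2,t_i+\delta]$ the function $\psi^\alpha$ is bounded away from zero. This gives (c).

Finally let $y_0\to y_*$ and $\omega\to0$ sufficiently slowly as $\varepsilon\to0$. Then (a) and (b) hold as well. ∎

**9. Proofs of Theorem 3.2 and its corollary.** Suppose that (10) holds near $a_0$ with a constant $c\ge0$. We shall show that
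$$\tfrac12J_2(\lambda,\eta)\ge c\Big(|\beta|+\|v\|_1+\int|u-u_0|\,d\nu\Big)^2\tag{21}$$
for every admissible $\eta$. Together with Theorem 3.1 this proves Theorem 3.2. We may assume $\Omega<\infty$ and use the objects of §8.

Choose the variations in (vi) to depend linearly on $e$, put $z_e=\psi_x\xi_e$, and let $|e|\le1$. Write $\eta^*=(\beta^*,v^*,\sigma,\tilde\nu)$, where $\beta^*=\beta+\beta_e$ and $v^*=\tilde v+v_e$. Its state is $\xi^*=\tilde\xi+\xi_e\circ\tau$.

*Relaxed arcs.* Put $b=b_0+\varepsilon\beta^*$ and consider
$$\dot x=(1-|\pi_t|)f(t,x,u)+\int f(t,x,u')\,\pi_t(du'),\qquad x(0)=X^0(b).\tag{22}$$
The integrals $I_\gamma$ are formed with the same weights. We take $u=u_0+\varepsilon v^*+Py$, where $y\in\mathbb R^m$ is determined by
$$(1-|\pi_t|)\big(\phi(t,x,u)-\phi(t)\big)=\varepsilon(h_\varepsilon+\dot z_e)-\int\big(\phi(t,x,u')-\phi(t,x_0,u')\big)\,\pi_t(du').\tag{23}$$
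We have $|\pi_t|\le\theta<1$, and $\phi_uP$ is the identity. So the implicit function theorem gives a feedback which is measurable in $t$, Lipschitz in $(x,e)$, and satisfies $|\Delta u|\le C(\varepsilon+|\Delta x|)$. By Gronwall's inequality (22) has a solution on $[0,T]$, with $\Delta x$ and $\Delta u$ uniformly $O(\varepsilon)$. By (20) and (23),
$$\psi^\alpha(t,x(t))=\psi^\alpha(t)+\varepsilon\zeta_\varepsilon^\alpha(t)+\varepsilon z_e^\alpha(t)+k^\alpha,\tag{24}$$
where the constants $k^\alpha$ are determined at $t=0$ and are $O(\varepsilon^2)$.

*Their limit.* The following limits, as $\varepsilon\to0$, are uniform in $e$. Put $X_\varepsilon=\Delta x/\varepsilon$, $V_\varepsilon=\Delta u/\varepsilon$, and
$$\Gamma_\varepsilon(t)=\varepsilon^{-1}\int_0^t\!\int[f]\,\pi_{t'}(du')\,dt',\qquad\Gamma(s)=\int_{[0,s]\times\mathbb R^K}[f]\,d\tilde\nu .$$
By Lemma 8.2(a), $\Gamma_\varepsilon\circ T_\varepsilon-\Gamma\to0$ uniformly on $\Sigma_\varepsilon$. Also $\Gamma_\varepsilon\to\Gamma\circ\sigma$ at each $t_i$ and at each point of continuity of $\sigma$. From (23) and (22),
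$$V_\varepsilon=v^*+P\phi_x(\bar\xi^*-X_\varepsilon)+o(1)\quad\text{in }L^2,$$
$$X_\varepsilon(t)-\Gamma_\varepsilon(t)=X_b^0\beta^*+\int_0^t(f_xX_\varepsilon+f_uV_\varepsilon)\,dt+o(1)\quad\text{uniformly}.$$
Comparison with (5) and Gronwall's inequality show that $X_\varepsilon-\Gamma_\varepsilon$ tends uniformly to the continuous function $\bar\xi^*-\Gamma\circ\sigma$. Consequently
$$V_\varepsilon\to v^*\text{ in }L^2,\qquad X_\varepsilon\to\bar\xi^*\text{ a.e. and at each }t_i,\qquad X_\varepsilon\circ T_\varepsilon-\xi^*\to0\text{ uniformly on }\Sigma_\varepsilon.\tag{25}$$

With the indices of (vi), define
$$\Phi_\varepsilon(e)=\Big(c^\alpha+\frac{k^\alpha}\varepsilon+\varepsilon^2,\ \ \frac{x(T)-X^1(b)}\varepsilon,\ \ \frac{I_\gamma}\varepsilon-I_\gamma'(\eta)\Big).$$
By (25), $\Phi_\varepsilon(e)\to e+e^\delta$, where
$$e^\delta=\big(0,\ \tilde\xi(\bar s)-X^1_b\beta,\ I'_\gamma(\tilde\eta)-I'_\gamma(\eta)\big).$$
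By Lemma 8.1(c), $e^\delta\to0$ as $\delta\to0$. We take $\delta$ so small that $|e^\delta|<\frac12$.

*Ordinary arcs.* Fix a small $\varepsilon$. Divide $[0,T]$ into $j$ equal intervals and the control space into cubes of side $1/j$. To each product cell of positive measure for $\pi_t(du)\,dt$, allot a subinterval of its time interval with length equal to that measure. These subintervals can be taken disjoint. On each of them use a constant control taken from the support of the measure in the cell. Elsewhere use the control $u(t)$ of (22).

The subintervals do not depend on $e$, and $e\mapsto u$ is continuous into $L^\infty$. By Gronwall's inequality, the states and integrals of these ordinary arcs tend to those of (22) as $j\to\infty$, uniformly in $e$.

The corresponding maps $\Phi^j_\varepsilon$ are continuous, and $|\Phi_\varepsilon^j(e)-e|\le1$ on the unit ball for large $j$. By Brouwer's theorem, $\Phi^j_\varepsilon$ has a zero $e_j$. The first components of $\Phi_\varepsilon^j$ and $\Phi_\varepsilon$ coincide. So by (24), (vi) and Lemma 8.2(c), the relaxed arc with parameter $e_j$ satisfies $\psi^\alpha\le-\varepsilon^3$ throughout. For large $j$ the ordinary arc therefore satisfies (1-2). It satisfies the end conditions, and (1-3) follows from (6-2) and the smallness of $\varepsilon$. Thus it is admissible and obeys (10).

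Let $j\to\infty$ along a subsequence on which $e_j$ converges. We obtain a relaxed arc with $\Phi_\varepsilon(e)=0$ which satisfies (10) and (12), all time integrals being formed with the weights of (22). The last sum in (12) vanishes by (6-2).

*Conclusion.* Let $\varepsilon\to0$, so that $e\to-e^\delta$. Expand $\mathcal R$ as in (15), and use (24) and (25). This gives
$$\frac{\Delta I_0}{\varepsilon^2}=\tfrac12Q(\eta^*)+\varepsilon^{-2}\iint E\,\pi_t(du)\,dt-\varepsilon^{-1}\int\zeta^\alpha_\varepsilon\,d\mu_\alpha+o(1),$$
where $\eta^*$ is now formed with $e=-e^\delta$. By Lemma 8.2(d) and (10),
$$\tfrac12Q(\eta^*)+\Omega(\eta)/\theta\ge c\Big(|\beta^*|+\|v^*\|_1+\int|u-u_0|\,d\tilde\nu\Big)^2 .$$
Only the variables of the original problem are counted on the right. Letting $\delta\to0$ and $\theta\to1$ gives (21). ∎

To prove Corollary 3.1 we verify (viii). On the closure of a piece, $x_0$, $p$, $\psi^1(t)$ and $E$ are analytic. So the power law holds, with an integer $q$. Let $V$ be a small closed ball about a tie $u$. The function $t'\mapsto\min_VE(t',\cdot)/|\psi^1(t')|$ is globally subanalytic. By the monotonicity theorem, such a function of one variable has one-sided limits in the extended real line [6]. As $V$ shrinks, these limits increase to $D^1(u)$. Let $V$ shrink sufficiently slowly as $t'\to t_i\pm$, and take for $u'(t')$ a minimizer in $V$. ∎

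**10. Two examples.** In both examples the controls are the derivatives of the states, the free end values are the parameters, and $a_0$ is the zero arc. Also $p=0$ inside the time interval, and (i)–(viii) hold. Both have ties, so the sufficiency theorems of [14] and [2] do not apply.

*The junction term.* Let $A>\frac12$. On $[-1,1]$ minimize
$$\int_{-1}^1\big(\dot x^2(\dot x-1)^2+t^2\dot x^4\big)\,dt-\omega\,x(1)^2,\qquad x(-1)=0,\qquad x(t)\le At^2 .$$
Here $\mu=0$. The only tie is $u=1$ at the sides $0\pm$, with $D=0$ and $D^1=1/A$.

Let $V_-$ and $V_+$ be the integrals of $v$ over $[-1,0]$ and $[0,1]$, and let $Y=\xi(\sigma(0+))$. Over $t=0$ the state $\xi$ rises with slope 1 from $V_-$ to $Y$, and $\xi(\sigma(0))\le0$. Hence $V_-\le\min(0,Y)$, and
$$\tfrac12J_2=\int v^2dt+\frac{Y_+^2}{2A}-\omega\,(Y+V_+)^2 .$$
The sum of the first two terms is positive for non-null variations. By the Schwarz inequality it is at least $(Y+V_+)^2/(1+2A)$. Equality holds when $v=0$ for $t<0$, $v=1$ for $t>0$, and $Y=2A$.

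Thus (10) holds exactly when $\omega<1/(1+2A)$, and $a_0$ is not a strong minimum when $\omega>1/(1+2A)$. The ordinary second variation is positive for all $\omega<\frac12$. Without the constraint, using $u=1$ on $[0,\varepsilon]$ destroys the minimum for every $\omega>0$. The threshold is therefore set by the curvature of a constraint whose multiplier is zero.

*The excursion term.* Let $\kappa>0$ and $W(u)=|u|^2\,|u-(1,1)|^2\,|u-(-1,1)|^2$. On $[0,1]$ minimize
$$4y(1)^2-x(0)-x(1)+\int_0^1\big(W(\dot x,\dot y)-\kappa x+\omega x\dot y\big)\,dt,\qquad y(0)=0,\qquad x(t)\le0 .$$
The measure $\mu$ is $\kappa\,dt$ together with unit masses at both ends. The controls $(\pm1,1)$ are ties at all times, and $\Theta=0$.

Let $M$ be the mass of $\nu$, and $V$ the integral of the second component of $v$. Then
$$\tfrac12J_2=4\int|v|^2dt+4(M+V)^2+(\kappa-\omega)\int|z|\,d\nu .$$
The first two terms sum to at least $2M^2$. On each interval $\tau^{-1}(t)$ we have $|z'|\le1$, and $z$ vanishes at both ends. So $\int|z|\,d\nu\le M^2/4$. Both bounds are attained with $v=(0,-M/2)$ and one jump interval, on which $(-1,1)$ and then $(1,1)$ are used for equal lengths.

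Thus (10) holds exactly when $\omega<\kappa+8$, and $a_0$ is not a strong minimum when $\omega>\kappa+8$. If $\sigma$ is continuous, as it is for the usual relaxed variations, then $z\equiv0$, and $J_2$ is positive on non-null variations for every $\omega$. Positivity on such variations alone is therefore not sufficient.
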